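# Power Law or Stretched Exponential: How Much Can Sorted Returns Tell When Volatility Is Persistent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Malevergne, Pisarenko and Sornette (2003) found by simulation that standard tail estimators discriminate poorly between Pareto and stretched-exponential tails when volatility is persistent, and they proposed a Wilks test instead. We determine how far any method based on the empirical distribution can improve on theirs.

We use their Gaussian autoregressive volatility model, with $n$ dates and correlation length $\tau$. The volatility is Pareto with index $b$ up to a level exceeded on average $k=o(n)$ times, and stretched-exponential with exponent $c$ beyond it. Each observation is the root mean square of $m$ returns, where $m$ is fixed (for instance $m=1$) or tends to infinity. We assume that $\tau$ and $k/\tau$ exceed a fixed power of $m+\ln n$.

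We prove that the sorted sample is locally asymptotically normal in $c/b$ at $c=0$, with Fisher information asymptotic to
$$N=k\ln(n/k)/\tau .$$
This gives the exact asymptotic power envelope of all tests that ignore the dates. Under a mild condition on the threshold, we then compute the efficiency of the recalibrated Wilks test. It is about $0.60$ for $m=1$ and $b=3$, and exactly $1/2$ when $m\to\infty$. In the latter case, the slope of the Hill plot has efficiency arbitrarily close to one. The sample size needed by Wilks' test can then be halved, and no function of the order statistics does better.

**key-words:** Power envelope, Order statistics, Stochastic volatility, Pareto distribution, Weibull distribution

## 1 Motivation of the study

Most of the evidence on the tails of financial returns is extracted from the sorted sample. The estimators of Hill and Pickands, generalized Pareto fits, mean excess plots, Anderson–Darling distances and likelihood ratios between marginal models are all unchanged when the dates are permuted.

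Malevergne, Pisarenko and Sornette (2003), hereafter MPS, used these tools to compare the Pareto distribution (PD) with the stretched exponential (SE). They noticed that the PD is the limit of the SE as the exponent $c$ goes to zero, and derived a Wilks test of $c=0$ for independent data. They also showed, on a stochastic volatility model, that dependence degrades the usual estimators, partly through a reduction of the effective sample size. Their empirical verdict was mixed. Far in the tails Wilks' test did not reject the PD, yet the Hill estimate kept growing with the threshold in three tails out of four.

Two questions follow. Does the lack of power come from the statistics that were tried, or from the empirical distribution itself? And which deserves more weight, the formal test or the growth of the Hill plot? We answer both asymptotically in the volatility model of MPS, for a correlation length and a threshold that grow with the sample as specified in condition (H) below.

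Optimality theory for tails is well developed for independent observations (Falk 1995, Drees 2001, Carpentier and Kim 2014). For dependent observations, Drees (2000) and Kulik and Soulier (2011) obtained limit laws of the tail empirical process. Such laws give the performance of smooth functionals, but they do not bound the performance of arbitrary functions of the order statistics. The duration of Gaussian clusters, which explains the order of magnitude of $N$, is also classical (Pickands 1969, Hsing, Hüsler and Reiss 1996).

The closest work known to us is that of Smiga, Radaelli, Binder and Landi (2023). They compute the Fisher information of the histogram of a fixed discrete process, treating the histogram as Gaussian. Here we bound the information in the exact order statistics of continuous data, while the memory diverges and the deformation moves into the tail.

Section 2 defines the model. Section 3 states the information bound and outlines its proof. Section 4 compares Wilks' test and the Hill plot with this bound, and section 5 concludes. The proofs are in the appendices.

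## 2 A persistent volatility with a prescribed tail

### 2.1 The model

Let $X_t$ be a stationary centered Gaussian sequence with covariance $a^{|t-t'|}$, where $a=e^{-1/\tau}$. Let $\Phi$ be the standard normal distribution function and $\Lambda=-\ln(1-\Phi)$. Given $b>0$ and an exceedance probability $p$, put
$$k=np,\qquad \ell=\ln(1/p),\qquad u=p^{-1/b},\qquad y_t=\Lambda(X_t)-\ell .$$
The variable $y_t$ has density $pe^{-y}$ on $(-\ell,\infty)$. For $1\le t\le n$, the volatility and the observation are
$$\sigma_t=u\,e^{Q_\vartheta(y_t)/b},\qquad R_t=\sigma_t\Big(\frac1m\sum_{i=1}^m\epsilon_{t,i}^2\Big)^{1/2}. \tag{1}$$
The $\epsilon_{t,i}$ are independent standard normal variables, independent of $X$. The map $Q_\vartheta$ deforms the tail above $u$. Our main example is
$$Q_\vartheta(y)=y\quad(y\le0),\qquad Q_\vartheta(y)=\int_0^y\frac{dz}{1+\vartheta z}\quad(y>0),\qquad \vartheta=c/b. \tag{2}$$
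It gives $\Pr\{\sigma_t>x\}=x^{-b}$ for $1\le x\le u$, and
$$\Pr\{\sigma_t>x\mid\sigma_t>u\}=\exp\Big[-\frac bc\big((x/u)^c-1\big)\Big],\qquad x\ge u .$$
This is the SE family of section 5.2 of MPS.

For $\vartheta=0$ and $m=1$, $R_t$ is the absolute value of the Pareto return process of their section 3.3. The signs are independent coin tosses and carry no information. For $m>1$, $R_t$ is a realized volatility. MPS generated their SE samples by transforming the returns, whereas we deform the volatility and keep the shocks Gaussian.

More generally, we call a family $(Q_\vartheta)_{0\le\vartheta\le1}$ *admissible* if it has the following properties, where primes denote derivatives in $y$.

1. $Q_\vartheta(y)=y$ whenever $y\le0$ or $\vartheta=0$.
2. $Q$ is smooth on $[0,1]\times[0,\infty)$, with $Q_\vartheta(0)=0$, $Q'_\vartheta(0)=1$ and $Q'_\vartheta>0$.
3. On this set, $1/Q'_\vartheta$ and each partial derivative of $Q$ are bounded by polynomials in $y$.

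Define
$$q_\vartheta=\frac{\partial_\vartheta Q_\vartheta}{Q'_\vartheta},\qquad s=q_0-q_0',\qquad J=\int_0^\infty s'(y)^2e^{-y}\,dy .$$
The function $s$ is the score of the marginal law of the volatility at $\vartheta=0$. It vanishes for $y\le 0$. For the family (2), $s(y)=y-y^2/2$ on $y>0$, so $J=1$.

### 2.2 The asymptotic regime

We keep $b$ and $Q$ fixed, and let $p$, $\tau$ and $m$ depend on $n\to\infty$. Put
$$L=m+\ln n,\qquad N=\frac{k\ell}{\tau}.$$
Our assumption is
$$p\to0,\qquad m\text{ is constant or tends to infinity},\qquad \min(\tau,\;k/\tau)\ge L^A, \tag{H}$$
where $A$ is a sufficiently large constant depending only on $Q$. For example, (H) holds for large $n$ if $\tau=n^{1/3}$, $k=n^{2/3}$, and $m=1$ or $m=\lceil\ln n\rceil$.

## 3 How much information do the sorted data contain?

### 3.1 The information and the power envelope

Let $\mathcal H$ be the $\sigma$-field generated by the order statistics of $R_1,\dots,R_n$. Let $\mathbb P_\vartheta$ be their joint law and $I_n(\vartheta)$ its Fisher information. All $n$ order statistics are included.

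**Theorem 1.** *Let $Q$ be admissible with $J>0$. Assume (H), and let $\vartheta_n\ge0$ satisfy $\sqrt N\vartheta_n\to h<\infty$. Then*
$$I_n(\vartheta_n)=(J+o(1))\,N .$$
*Moreover, there are statistics $\Delta_n=\sum_t f_n(R_t)$, not depending on $(\vartheta_n)$, such that under $\vartheta=0$*
$$\Delta_n\Rightarrow\mathcal N(0,J),\qquad \ln\frac{d\mathbb P_{\vartheta_n}}{d\mathbb P_0}=h\Delta_n-\frac{h^2J}2+o_P(1). \tag{3}$$

For comparison, independent and directly observed volatilities would carry the information $k\int s^2e^{-y}dy$. Persistence replaces $k$ by $N$, and it replaces the score by its derivative. The second change alters which statistics are optimal.

Write $z_\alpha=\Phi^{-1}(1-\alpha)$ for $0<\alpha<1$.

**Corollary.** *Consider the SE family (2) under (H). Any test of $c=0$ that is invariant under permutations of the dates and has asymptotic level $\alpha$ satisfies*
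$$\limsup_{n\to\infty}\ \big(\text{power at } c=hb/\sqrt N\big)\le\Phi(h-z_\alpha). \tag{4}$$
*This holds even if $b$, $u$ and $\tau$ are known. When they are known, the test that rejects for $\Delta_n>z_\alpha$ attains the bound for every $h\ge0$.*

### 3.2 Outline of the proof

A variance computation shows that sums $\sum f(R_t)$ can extract information arbitrarily close to $NJ$ (appendix A). The difficulty is to show that nothing more is present. Revealing the path $X$ gives an upper bound of order $mk$, which is far too large.

We view a change of $\vartheta$ as a displacement of the hidden path, and split this displacement into three parts (appendix C).

1. A change of drift reproduces the change in the marginal law. It costs $(J+o(1))N$ in information.
2. A path-dependent correction makes about $L^5$ empirical moments of the path move exactly as they should. It costs $o(N)$.
3. The remainder leaves these moments unchanged to first order. Its effect on the law of the sorted observations is smaller than any power of $1/n$ (appendix B).

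Several ingredients are borrowed. The cost in the first step is the quadratic part of the rate function of Donsker and Varadhan (1975). Representing scores by Gaussian integration by parts follows Gobet (2001). Moment matching is a standard device for lower bounds (Lepski, Nemirovski and Spokoiny 1999). The expansion of a symmetrized product around its average factor is that of Roos (2015) and of Han and Niles-Weed (2024).

## 4 Comparison of Wilks' test and the Hill plot with the bound

We now specialize to (2). We say that a test of asymptotic level $\alpha$ has *efficiency* $\mathsf e$ if its power at $c=hb/\sqrt N$ tends to $\Phi(h\sqrt{\mathsf e}-z_\alpha)$. At given $p$ and $\tau$, it needs $1/\mathsf e$ times as many dates as the optimal test.

Let $W$ be the statistic of MPS. It is twice the log-likelihood ratio of the SE model ($c\ge0$) to the PD model, both fitted to the $R_t>u$ as if these were independent. Let $\hat b(x)$ be Hill's estimator, the reciprocal of the mean of $\ln(R_t/x)$ over the $R_t>x$.

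If $m$ is constant, let $\xi$ and $\xi'$ be independent copies of $\frac b2\ln(\chi_m^2/m)$. If $m\to\infty$, let $\xi=\xi'=0$. Put
$$\mu=\mathrm E e^\xi,\qquad \gamma=\mathrm E\big[e^{\min(\xi,0)}+\xi_+\big],\qquad \varsigma^2=\mathrm E\big[e^{\min(\xi,\xi')}(2+|\xi-\xi'|)\big].$$

**Theorem 2.** *Consider the family (2) with $c=hb/\sqrt N$ and $h\ge0$. Assume (H) and $mu^2/\ln n\to\infty$. Let $\mathcal G$ be standard normal.*

*(i) Wilks' statistic satisfies*
$$\frac{\mu\ell}{\varsigma^2\tau}\,W\Rightarrow\big(\mathcal G+h\gamma/\varsigma\big)_+^2 .$$
*For $\alpha<1/2$, the correctly calibrated Wilks test therefore has efficiency $\gamma^2/\varsigma^2<1$. If $m\to\infty$, this efficiency is $1/2$.*

*(ii) Suppose that $m\to\infty$. Fix $\kappa>1$ and put $\eta=b\ln\kappa$. Then*
$$\sqrt N\,\ln\frac{\hat b(\kappa u)}{\hat b(u)}\Rightarrow\mathcal N\big(h\eta,\;2(e^\eta-1-\eta)\big).$$
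*The corresponding one-sided test has efficiency $\eta^2/[2(e^\eta-1-\eta)]$, which tends to $1$ as $\kappa\downarrow1$.*

The table gives some values. The first is obtained by numerical quadrature.

| Test | Observations | Efficiency |
|---|---|---|
| Wilks | $m=1$, $b=3$ | about $0.60$ |
| Wilks | $m\to\infty$ | $1/2$ |
| Hill ratio, $\kappa^b=2$ | $m\to\infty$ | about $0.78$ |
| Hill ratio, $\kappa\downarrow1$ | $m\to\infty$ | tends to $1$ |

Both statistics use only the observations above $u$, and neither requires $b$ to be known. The value of $\eta$ can be estimated by $\hat b(u)\ln\kappa$. Both critical values depend on $\tau$.

The ranking is the reverse of the one for independent data. There, the efficiency of the Hill ratio relative to Wilks' test is $\eta^2/(e^\eta-1)<1$, and it vanishes as $\kappa\downarrow1$. Under persistence, each excursion passes through all the levels below its maximum, so a local feature of the Hill plot can be measured accurately. In the same way, the density of an ergodic diffusion can be estimated at the parametric rate (Kutoyants 2004).

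## 5 Discussion and Conclusions

### 5.1 How far can the analysis of the marginal distribution be improved?

In model (1)–(2) under (H), the difficulty met by MPS lies in the sorted data themselves. An exponent $c=o(b/\sqrt N)$ cannot be detected by any permutation-invariant test. Only a constant factor can be gained over the recalibrated Wilks test. In the setting of Theorem 2(ii) this factor is two, and it is approached by the diagnostic that MPS used informally, the growth of $\hat b$ with the threshold.

Three limitations should be kept in mind. The bound does not cover procedures that use the dates, such as block maxima or volatility filtering. It needs some observation noise, since (H) restricts $m$. Finally, the constant $A$ given by the proof is large, and we have not optimized it.

### 5.2 Implications for sample sizes

The following figures merely evaluate the limit (4), and are not finite-sample guarantees. Take values used by MPS: $n=10^4$, $p=5\%$, $b=3$ and $c=0.3$. Correlation lengths of $20$ and $100$ give $N\approx75$ and $N\approx15$. At the $5\%$ level, the corresponding powers are about $22\%$ and $10\%$. A power of $80\%$ requires $N\approx620$. This suggests that failing to reject the PD at such sizes is weak evidence for a power law.

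## Appendix A. Sums over the tail

Throughout the appendices we assume (H), and $C$ denotes constants that may change from line to line. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R,e^{-y}dy)$. The notation $\|\cdot\|_r$ is the $L^r$ norm of a random variable, or of a function of $X_1$. Functions of $y$ are regarded as functions of $x$ through $y=\Lambda(x)-\ell$.

We use the following standard facts.

- We have $0<\Lambda'\le1+|x|$ and $\Lambda''=\Lambda'(\Lambda'-x)\in(0,1)$. Hence $|\Lambda^{(j)}|\le C_j(1+|x|)^j$ for $j\ge1$. Also $\Lambda'^2\sim x^2\sim2\Lambda$ as $x\to+\infty$.
- The chain $X$ is reversible, with transition operator $P=e^{-\mathcal M/\tau}$, where $\mathcal M=-\partial_x^2+x\partial_x$. The eigenvalues of $\mathcal M$ are $0,1,2,\dots$. The semigroup contracts each $L^r$, preserves polynomial bounds, and satisfies $\partial_xe^{-\lambda\mathcal M}=e^{-\lambda}e^{-\lambda\mathcal M}\partial_x$.
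- A function of $(X_i)_{i\le t}$ and a function of $(X_i)_{i\ge t'}$, with $t'\ge t$, have correlation at most $a^{t'-t}$ in modulus.
- Hypercontractivity (Nelson 1973) gives $\mathrm E[F(X_0)F(X_t)]\le\|F\|_{1+a^t}^2$.

Put $Z_t=b\ln(R_t/u)=Q_\vartheta(y_t)+\xi_t$, where $\xi_t$ has the law of $\frac b2\ln(\chi_m^2/m)$. Let $\mathcal F$ be the class of functions that have polynomial growth, vanish on a left half-line, and are continuous except for finitely many jumps. For $f\in\mathcal F$, with $\xi$ as in section 4, define
$$T_f=\frac{\sqrt N}k\sum_{t=1}^n\big(f(Z_t)-\mathrm E_0f(Z_t)\big),\qquad Kf(y)=\int_0^\infty \mathrm E f(y+z+\xi)\,e^{-z}dz .$$

**Lemma 1.** *Let $f\in\mathcal F$. Uniformly for $\sqrt N\vartheta$ in a bounded subset of $[0,\infty)$,*
$$\mathrm{Var}_\vartheta T_f\to\|Kf\|^2,\qquad N^{-1/2}\partial_\vartheta\mathrm E_\vartheta T_f\to\langle Kf,s'\rangle .$$
*If $\sqrt N\vartheta\to h$, then $T_f\Rightarrow\mathcal N(h\langle Kf,s'\rangle,\|Kf\|^2)$. Moreover, $K\mathcal F$ is dense in $L^2(e^{-y}dy)$.*

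**Proof.** *A variance bound.* Put
$$\Theta(F)=\frac{\sqrt N}k\sum_t\big(F(y_t)-\mathrm EF(y_t)\big),\qquad \|F\|_*^2=\int F^2(1+|y|)e^{-y}dy .$$
We claim that
$$\|\Theta(F)\|_2^2\le C\frac\ell p\|F\|_2^2\qquad\text{and}\qquad\|\Theta(F)\|_2\le C\|F\|_* . \tag{5}$$
The first inequality follows by summing the correlations $a^{|t-t'|}$. It implies the second for the part of $F$ supported on $y\le-\ell/2$.

The other part is supported on an event of probability $\sqrt p$. By hypercontractivity and Hölder's inequality, its covariance at lag $t$ is at most
$$\|F\|_2^2\exp\Big[-\frac\ell2\tanh\frac t{2\tau}\Big].$$
Beyond lag $\lceil\tau\rceil$, the covariance decreases by at least a factor $a$ per step, by the spectral expansion. The sum over all lags is therefore at most $C(\tau/\ell)\|F\|_2^2$. This proves (5).

*A central limit theorem.* We use the martingale approximation of Gordin and Lifšic (1978). Let $F=G'-G''$ with $G\in C_c^\infty(\mathbb R)$. The support of $G$ has probability $O(p)$, and uniformly on it
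$$\mathcal MG=(x\Lambda'-\Lambda'')G'-\Lambda'^2G''=2\ell\,(F+o(1)),\qquad |\mathcal M^2G|\le C\ell^2 .$$
Consequently,
$$\|PG-G+\tau^{-1}\mathcal MG\|_r\le Cp^{1/r}\ell^2/\tau^2\qquad(r=1,2). \tag{6}$$
By (5), (6) and telescoping,
$$\Theta(F)=\frac1{2\sqrt N}\sum_{t=1}^n\big(G(y_{t+1})-PG(X_t)\big)+o_{L^2}(1).$$
The summands are bounded martingale differences. Applying (6) to $G$ and $G^2$ shows that their conditional variances equal $2\tau^{-1}\Lambda'(X_t)^2G'(y_t)^2$, up to $O(p\ell^2/\tau^2)$ in $L^1$. The total normalized conditional variance is thus $k^{-1}\sum_tG'(y_t)^2+o_{L^1}(1)$, which tends to $\|G'\|^2$ in $L^1$ by (5).

The martingale central limit theorem gives $\Theta(F)\Rightarrow\mathcal N(0,\|K_0F\|^2)$, with convergence of variances, where
$$K_0F(y)=\int_0^\infty F(y+z)e^{-z}dz=G'(y).$$

This conclusion extends to every $F$ with $\|F\|_*<\infty$, by (5), the bound $\|K_0F\|\le2\|F\|$, and density. To check density, note that a function $H$ with $\int H(G'-G'')dy=0$ for all $G$ has the form $c_1+c_2e^{-y}$. It satisfies $\int H^2e^y(1+|y|)^{-1}dy<\infty$ only if it is zero.

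*The shocks and the deformation.* Let $F_n(y)=\mathrm Ef(Q_\vartheta(y)+\xi_1)$ and $F(y)=\mathrm Ef(y+\xi)$, so that $Kf=K_0F$. Since $\sup_m\mathrm Ee^{2\xi_1}<\infty$, we have $|F_n|\le Ce^{2y}$ for $y\le0$ and $|F_n|\le C(1+y)^C$ for $y>0$. Dominated convergence gives $\|F_n-F\|_*\to0$ whenever $\vartheta\to0$.

The same bounds for $f^2$ give $\mathrm Ef(Z_t)^2\le Cp$. By conditional independence, $T_f-\mathrm E_\vartheta T_f-\Theta(F_n)$ has variance $O(N/k)\to0$. This proves the limit of the variance and the centered limit law.

Integrating by parts twice, and using $q_\vartheta(0)=q_\vartheta'(0)=0$, we obtain
$$N^{-1/2}\partial_\vartheta\mathrm E_\vartheta T_f=\int_0^\infty F_n'q_\vartheta e^{-y}dy=\int_0^\infty F_n(q_\vartheta-q_\vartheta')e^{-y}dy\to\langle F,s\rangle=\langle Kf,s'\rangle .$$
Integration in $\vartheta$ gives the limiting mean.

*Density of the range.* Under the isometry $f\mapsto fe^{-y/2}$ onto $L^2(dy)$, the operator $K$ becomes the Fourier multiplier $\mathrm Ee^{w\xi}/(1-w)$, with $w\in\frac12+i\mathbb R$. Its numerator is either $1$ or $(2/m)^{bw/2}\,\Gamma(\frac{m+bw}2)/\Gamma(\frac m2)$. The multiplier is bounded and never zero, so $K$ maps a dense set to a dense set. ∎

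## Appendix B. What sorting erases

Call a quantity *negligible* if it is $O(n^{-r})$ for every $r$. Put $d=\lceil L^5\rceil$. Let $\rho_z$ be the Gamma density with shape $m/2$ and rate $\frac m2e^{-2\Lambda(z)/b}$. It is the density of $R_t^2$ when $\ln\sigma_t=\Lambda(z)/b$. Write $\dot\rho_z=\partial_z\rho_z$.

We use Jackson's theorem in the following form (Cheney 1966, chapter 4). If $d\ge2\nu$, a $C^\nu$ function $F$ on $[-2L,2L]$ is uniformly within $(CL/d)^\nu\sup|F^{(\nu)}|$ of a polynomial of degree less than $d$, where $C$ is absolute.

**Lemma 2.** *Let $z_1,\dots,z_n\in[-2L,2L]$, and let the $Y_t$ be independent with densities $\rho_{z_t}$. Suppose that real numbers $c_t$ satisfy $\sum_tc_tg(z_t)=0$ for every polynomial $g$ of degree less than $d$. Then*
$$\mathrm E\,\Big|\,\mathrm E\Big[\sum_tc_t\frac{\dot\rho_{z_t}}{\rho_{z_t}}(Y_t)\ \Big|\ \text{order statistics of }Y\Big]\Big|\le\varepsilon_n\sum_t|c_t|,$$
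*where $\varepsilon_n$ is negligible and does not depend on $(z_t)$ or $(c_t)$.*

**Proof.** Products of densities in this proof are symmetrized tensor products, obtained by averaging over all permutations of the arguments. This product is commutative and associative, and the Lebesgue $L^1$ norm is submultiplicative for it. The left side of the inequality equals
$$\Big\|\sum_tc_t\,\dot\rho_{z_t}\prod_{t'\ne t}\rho_{z_{t'}}\Big\|_{L^1}.$$
We shall construct a very smooth $L^1$-valued function $F$ such that
$$F(z_t)=\dot\rho_{z_t}\prod_{t'\ne t}\rho_{z_{t'}}\qquad\text{for all }t. \tag{7}$$

*Nearby densities are close.* Put $\varrho=L^{-2}$. For an integer $r$, consider $U=[(r-1)\varrho,(r+2)\varrho]$. Suppose that it contains $M+1\ge1$ of the points $z_t$, counted with multiplicity. Let $\bar\rho$ be the average of their densities, and put $\phi_z=\rho_z-\bar\rho$.

On the complex disc $|z-r\varrho|\le5\varrho$, the bound $\Lambda'\le1+|x|$ shows that $(1-\Phi(z))/(1-\Phi(r\varrho))=1+O(1/L)$. So $\Lambda$ is holomorphic there. For $x\in U$, the ratio of the rates of $\rho_z$ and $\rho_x$ is $1+w$ with $|w|\le C/L$. Hence $z\mapsto\rho_z$ is holomorphic in $L^1$, with integral one, and a direct calculation gives
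$$\int\frac{|\rho_z-\rho_x|^2}{\rho_x}=\Big(1+\frac{|w|^2}{1+2\,\mathrm{Re}\,w}\Big)^{m/2}-1=O(1/L).$$
By convexity, $\int|\phi_z|^2/\bar\rho\le12^{-2}$ on the disc for large $n$.

For points $\zeta_1,\dots,\zeta_j$ of the disc, with $j\le M$, it follows that
$$\|\phi_{\zeta_1}\cdots\phi_{\zeta_j}\,\bar\rho^{\,M-j}\|_{L^1}\le12^{-j}\binom Mj^{-1/2}. \tag{8}$$
Indeed, the ratio of this function to $\bar\rho^{\,M}$ is an average of $\binom Mj$ terms, indexed by the coordinates occupied by the $\phi$'s. In $L^2(\bar\rho^{\,M})$ each term has norm at most $12^{-j}$. The terms are orthogonal because $\int\phi_z=0$.

*Local interpolation.* Let $E_j$ be the $j$-th elementary symmetric function of the $\phi_{z_t}$ with $z_t\in U$. These sum to zero, so Newton's identities read
$$\sum_jE_jw^j=\exp\Big(\sum_{i\ge2}\frac{(-1)^{i-1}w^i}i\sum_{z_t\in U}\phi_{z_t}^i\Big).$$
Thus $E_j$ is a combination of products of $j$ of the $\phi$'s. The absolute values of its coefficients sum to at most $w^{-j}e^{(M+1)w^2}$, for any $0<w\le\frac12$. For $1\le j\le M$, the choice $w=\frac12\sqrt{j/(M+1)}$ gives the bound $3^j(2M/j)^{j/2}$.

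We also have $\binom M{i+j}\ge2^{-i-j}\binom Mj\ge2^{-i-j}(M/j)^j$ when $i+j\le M$. Combining these bounds with (8) gives
$$\|\phi_z^iE_j\,\bar\rho^{\,M-i-j}\|_{L^1}\le2^{-i-j}.$$
For $j=0$ this follows from (8) directly. Therefore
$$B(z)=\sum_{i+j\le M}(-\phi_z)^iE_j\,\bar\rho^{\,M-i-j}$$
is holomorphic on the disc and has norm at most $4$.

For $z_t\in U$, the sum $\sum_{i+j=l}(-\phi_{z_t})^iE_j$ is the $l$-th elementary symmetric function with the index $t$ omitted. Hence $B(z_t)$ is the product of the $\rho_{z_{t'}}$ over $t'\ne t$ with $z_{t'}\in U$. It follows that
$$F_r(z)=\dot\rho_z\,B(z)\prod_{z_{t'}\notin U}\rho_{z_{t'}}$$
satisfies (7) at the points $z_t\in U$. Cauchy's estimates give $\|F_r^{(j)}\|_{L^1}\le8\,j!\,\varrho^{-j-1}$ on $U$. If $U$ contains no $z_t$, put $F_r=0$.

*Gluing.* Let $\nu=\lceil L\rceil$. Convolve the indicator of $[r\varrho,(r+1)\varrho)$ with $\nu+1$ centered uniform densities of half-width $\varrho/(\nu+1)$. The resulting functions $\varphi_r$ are $C^\nu$, are supported in the corresponding intervals $U$, and sum to one. They satisfy $|\varphi_r^{(j)}|\le((\nu+1)/\varrho)^j$ for $j\le\nu$.

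The function $F=\sum_r\varphi_rF_r$ satisfies (7), and Leibniz' rule gives $\|F^{(\nu)}\|_{L^1}\le(CL^3)^{\nu+1}$. Apply Jackson's theorem to the composition of $F$ with an arbitrary functional of norm one. The $c_t$ annihilate the approximating polynomial, so
$$\Big\|\sum_tc_tF(z_t)\Big\|_{L^1}\le CL^3(C/L)^\nu\sum_t|c_t| .$$
The factor is negligible because $\nu\ge L\ge\ln n$. ∎

## Appendix C. The upper bound on the information

**Proposition.** *Under the assumptions of Theorem 1, $\limsup I_n(\vartheta_n)/N\le J$.*

The proof uses a smoothing width $\delta=\delta_n\to0$, with $\delta\ge1/n$, which is chosen at the end. The exponent in a bound $L^C$ depends only on $Q$, and not on $A$ or $\delta$. Multiplicative constants are absorbed in $L^C$ for large $n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

### C.1 Integration by parts

Define $\Psi$ by
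$$\Lambda(\Psi(x))=\ell+Q_\vartheta(\Lambda(x)-\ell).$$
Given $X$, the $R_t^2$ are independent with densities $\rho_{\Psi(X_t)}$. The map $\Psi$ is $C^1$. It is the identity below the threshold and is smooth above it. There, its mixed derivatives in $(\vartheta,x)$ of order at most three are bounded by $L^C$ for $x\le L$. Since $\Psi$ is the identity at $\vartheta=0$, and $\vartheta_n=O(L^{-A/2})$, a large $A$ ensures that
$$|\Psi(x)-x|+|\Psi'(x)-1|+|\Psi''(x)|\le\tfrac12\qquad\text{a.e. on }[-L,L]. \tag{9}$$

For $v\in\mathbb R^n$, put
$$S(v)=\sum_tv_t\Psi'(X_t)\frac{\dot\rho_{\Psi(X_t)}}{\rho_{\Psi(X_t)}}(R_t^2)=\frac1b\sum_tv_t\,Q'_\vartheta(y_t)\Lambda'(X_t)\sum_{i=1}^m(\epsilon_{t,i}^2-1).$$
Let $\psi=q_\vartheta(y)/\Lambda'(x)$, and let $\psi(X)$ be the vector with entries $\psi(X_t)$. The score of the pair $(X,R)$ is $S(\psi(X))$. Therefore
$$I_n(\vartheta)^{1/2}=\big\|\mathrm E[S(\psi(X))\mid\mathcal H]\big\|_2 . \tag{10}$$

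Let $\Sigma$ be the covariance matrix of $X$, and put
$$|v|_\Sigma^2=v^\top\Sigma^{-1}v=v_1^2+\sum_{t\ge2}\frac{(v_t-av_{t-1})^2}{1-a^2}.$$
Consider a locally Lipschitz field $v=v(X)$ such that $v$ and its Jacobian $\nabla v$ have polynomial growth. Define $D(v)=v^\top\Sigma^{-1}X-\operatorname{tr}\nabla v$. Gaussian integration by parts gives
$$\mathrm E[S(v)\mid R]=\mathrm E[D(v)\mid R],\qquad \mathrm ED(v)^2=\mathrm E|v|_\Sigma^2+\mathrm E\operatorname{tr}\big[(\nabla v)^2\big]. \tag{11}$$
For the first identity, apply $\mathrm E[v\cdot\nabla H]=\mathrm E[H\,D(v)]$ to the conditional expectation $H(X)$ of a bounded function of $R$. The second is the usual variance formula for a divergence (Nualart 2006, section 1.3).

### C.2 A change of drift

Fix a smooth function $\omega$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$$\bar q(y)=q_\vartheta(y)\,\omega(y/\delta),\qquad\bar\psi=\bar q(y)/\Lambda'(x).$$
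Since $q_\vartheta(y)=O(y^2)$ at zero, the first two derivatives of $\bar q$ are bounded near zero uniformly in $\delta$, and the third is $O(1/\delta)$. For the same reason,
$$\mathrm E|\psi(X)-\bar\psi(X)|^2\le C\delta^4k. \tag{12}$$

The equation for $\Lambda''$ gives $x\bar\psi-\partial_x\bar\psi=\bar q-\bar q'$. Differentiating in $x$, we get
$$\beta_0:=(1+\mathcal M)\bar\psi=\Lambda'(x)\,(\bar q'-\bar q'')(y).$$
We have $\Lambda'^2\sim2(\ell+y)$ uniformly on $y\ge0$. Dominated convergence, with $\delta\to0$ and $\vartheta\to0$, yields
$$\|\beta_0\|_2^2=2p\ell\,(J+o(1)),\qquad \|\partial_x\beta_0\|_2^2\le L^Cp/\delta^2 .$$

Define
$$\beta=\bar\psi-aP\bar\psi=\int_0^{1/\tau}e^{-\lambda(1+\mathcal M)}\beta_0\,d\lambda,\qquad v_t^{(1)}=\sum_{i=1}^ta^{t-i}\beta(X_i).$$
The Jacobian of $v^{(1)}$ is triangular, with diagonal entries $\beta'(X_t)$. By (11),
$$\mathrm ED(v^{(1)})^2\le\frac{n\|\beta\|_2^2}{1-a^2}+n\|\beta'\|_2^2\le(J+o(1))N+\frac{L^CN}{\delta^2\tau}. \tag{13}$$

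Put $w=\psi(X)-v^{(1)}$ and $\bar w=\bar\psi(X)-v^{(1)}$. The pointwise bound $|\beta|+\delta|\beta'|\le C\tau^{-1}(1+|x|)^C$ shows that, on $[-L,L]^n$,
$$\max_t\big(|w_t|+|\bar w_t|\big)\le L^C,\qquad\|\nabla w\|_{\rm op}\le L^C/\delta . \tag{14}$$

The residual $\bar w$ has little effect on the occupation measure of the path. Precisely, for every function $H$ with $|H|\le2$,
$$\Big\|\frac1\tau\sum_t\bar w_tH(X_t)\Big\|_2\le C\sqrt N. \tag{15}$$
To prove this, use reversibility and telescoping to obtain $\mathrm E[\bar w_t\mid X_t]=a^tP^t\bar\psi(X_t)$. The mean of the expression in (15) is therefore $O(\sqrt p)$.

Next, $\|v_t^{(1)}\|_2+\|\bar w_t\|_2\le C\sqrt{p\ell}$. For $t<t'$, let $i=\lceil(t+t')/2\rceil$. The variable $\bar w_{t'}+a^{t'-i}v_i^{(1)}$ depends only on $X_i,\dots,X_{t'}$. So the covariance of $\bar w_tH(X_t)$ and $\bar w_{t'}H(X_{t'})$ is at most $Cp\ell\,a^{(t'-t)/2}$ in modulus. Summing gives a variance of at most $Cnp\ell/\tau=CN$, which proves (15).

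### C.3 Polynomials along regular paths

Split the dates into consecutive windows of lengths between $\tau$ and $3\tau$. Put $\tau_0=\lfloor\tau L^{-28}\rfloor$, which tends to infinity if $A>28$. Let $\mathcal E\subset\mathbb R^n$ be the set of paths such that:

- $\max_t|x_t|\le L-1$;
- in every window, $\max x_t-\min x_t\ge2L^{-2}$;
- $|x_t-x_{t'}|\le L^{-13}$ whenever $|t-t'|\le\tau_0$.

The probability that $X\notin\mathcal E$ is negligible. For the first and third conditions, Gaussian tails and a union bound give $Cn^2e^{-L^2/4}$. For the second, each window contains $\lfloor L^2/2\rfloor$ successive increments over $\lceil\tau L^{-2}\rceil$ steps. Given the past, each is Gaussian with standard deviation at least $1/L$. So each has modulus less than $2L^{-2}$ with conditional probability at most $1/2$.

Define the cutoff
$$\Omega(x)=\big(1-L^{13}\operatorname{dist}_\infty(x,\mathcal E)\big)_+ ,$$
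and let $\mathcal E'$ be its support. On $\mathcal E'$ the three conditions hold with the bounds $L$, $L^{-2}$ and $3L^{-13}$.

Fix a path $X\in\mathcal E'$. Let $\mathcal I_j$ be the interval spanned by the $\Psi(X_t)$ in window $j$. For a polynomial $g$ of degree less than $d$, put
$$\tilde g=\Psi'\cdot(g\circ\Psi),\qquad [g]_j=\max_{\mathcal I_j}|g|,\qquad [g]^2=\sum_j[g]_j^2 .$$
Markov's inequality for polynomials (Cheney 1966, chapter 3) gives
$$[g']_j\le\frac{2d^2}{|\mathcal I_j|}[g]_j\le CL^{12}[g]_j . \tag{16}$$
We claim that
$$|\tilde g(X)|^2+|\tilde g'(X)|^2\le L^C\tau[g]^2,\qquad \tilde g(X)^\top\Sigma\,\tilde g(X)\ge L^{-C}\tau^2[g]^2 . \tag{17}$$
The first bound follows from (9) and (16).

For the second, observe that window $j$ contains a run of $\tau_0$ consecutive dates on which $\Psi(X_t)$ is within $9L^{-13}$ of a maximizer of $|g|$ on $\mathcal I_j$. By (16), $\tilde g(X_t)$ has constant sign on this run, and its modulus is at least $[g]_j/4$.

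Let $\zeta\in\mathbb R^n$ vanish outside these runs. On each run, let it be a tent of that sign and of height $[g]_j$, vanishing at both ends. Then
$$\zeta^\top\tilde g(X)\ge\tau_0[g]^2/C,\qquad|\zeta|_\Sigma^2\le C(\tau/\tau_0)[g]^2 .$$
The Cauchy–Schwarz inequality gives $\tilde g(X)^\top\Sigma\,\tilde g(X)\ge\tau_0^3[g]^2/(C\tau)$, which proves (17).

### C.4 Matching the moments

Take a basis $g_1,\dots,g_d$ of the polynomials of degree less than $d$. Let $V$ and $V'$ be the $n\times d$ matrices with entries $\tilde g_i(X_t)$ and $\tilde g_i'(X_t)$. On $\mathcal E'$, define
$$v^{(2)}=\Sigma V(V^\top\Sigma V)^{-1}V^\top w,\qquad\Xi=|v^{(2)}|_\Sigma .$$
By (17), this field is well defined and locally Lipschitz near the compact set $\mathcal E'$. It does not depend on the basis, and
$$V^\top(w-v^{(2)})=0. \tag{18}$$

To estimate it at a given path, choose the basis so that $V^\top\Sigma V$ is the identity at that path. Then $\Xi=|V^\top w|$, and (17) gives
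$$\|V\|_F+\|V'\|_F\le L^C\tau^{-1/2}. \tag{19}$$
Put $\Pi=\Sigma VV^\top$. Differentiating (18) with the basis held fixed gives, almost everywhere,
$$\nabla v^{(2)}=(\mathrm{Id}-\Pi)\,\Sigma\operatorname{diag}(V'V^\top w)+\Pi\,\nabla w+\Sigma VV'^\top\operatorname{diag}(w-v^{(2)}).$$

The operator norm of $\Sigma$ and the squared norms of its columns are $O(\tau)$. By (19), both $\Pi$ and $\Sigma VV'^\top$ have Frobenius norm at most $L^C$, and
$$\|\Sigma\operatorname{diag}(V'V^\top w)\|_F\le C\sqrt\tau\,\|V'\|_F\,\Xi\le L^C\,\Xi .$$
Also $\max_t|v_t^{(2)}|\le\Xi$, because $\Sigma_{tt}=1$. Together with (14), these bounds give
$$\|\nabla v^{(2)}\|_F\le L^C(\Xi+1/\delta). \tag{20}$$

### C.5 The correction is small

Partition $[-2L,2L]$ into at most $5L^{14}$ equal cells $\mathcal C$ of length at most $L^{-13}$. Let $n_{\mathcal C}$ be the number of windows in which $\Psi(X_t)$ visits $\mathcal C$.

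If window $j$ visits $\mathcal C$, then Taylor's formula and repeated use of (16) give $\max_{\mathcal C}|g|\le e^{C/L}[g]_j\le2[g]_j$. On a visited cell we therefore have $\max_{\mathcal C}|g|\le2[g]/\sqrt{n_{\mathcal C}}$.

Expand $g$ in the Chebyshev polynomials $\mathsf T_{i,\mathcal C}$, $0\le i<d$, rescaled to this cell. Each coefficient has modulus at most $2\max_{\mathcal C}|g|\le4[g]/\sqrt{n_{\mathcal C}}$. Define
$$\Gamma_{i,\mathcal C}=\frac1\tau\sum_t\bar w_t\,\Psi'(X_t)\,\mathsf T_{i,\mathcal C}(\Psi(X_t))\,\mathbf 1\{\Psi(X_t)\in\mathcal C,\ |X_t|\le L\}.$$
On $\mathcal E$, (14) gives $|\Gamma_{i,\mathcal C}|\le L^Cn_{\mathcal C}$. There are at most $L^C$ pairs $(i,\mathcal C)$. Summing over the visited cells and using (17), we obtain, in the normalized basis,
$$|V^\top\bar w|^2=\sup_{g\ne0}\frac{(\bar w^\top\tilde g(X))^2}{\tilde g(X)^\top\Sigma\,\tilde g(X)}\le L^C\sum_{i,\mathcal C}\frac{\Gamma_{i,\mathcal C}^2}{n_{\mathcal C}}\le L^C\sum_{i,\mathcal C}|\Gamma_{i,\mathcal C}| .$$
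By (15), $\mathrm E|\Gamma_{i,\mathcal C}|\le C\sqrt N$. The contribution of $w-\bar w$ to $\Xi$ is controlled by (12) and (19). Hence
$$\mathrm E[\Xi^2\mathbf 1_{\mathcal E}]\le L^C(\sqrt N+\delta^4N).$$

The field $\Omega v^{(2)}$, extended by zero, is Lipschitz with compact support. On $\mathcal E$ we have $\Omega=1$ and, almost everywhere, $\nabla\Omega=0$. On $\mathcal E'\setminus\mathcal E$, both $|\Omega v^{(2)}|_\Sigma$ and $\|\nabla(\Omega v^{(2)})\|_F$ are at most $n^C$, so this set contributes negligibly. The trace in (11) is at most the squared Frobenius norm. With (20), this gives
$$\mathrm ED(\Omega v^{(2)})^2\le L^C\big(\sqrt N+\delta^4N+\delta^{-2}\big). \tag{21}$$

### C.6 End of the proof

Write $\psi(X)=v^{(1)}+\Omega v^{(2)}+v^{(3)}$, and put $Y=\mathrm E[S(v^{(3)})\mid X,\mathcal H]$.

On $\mathcal E$, equation (18) says that the weights $c_t=v_t^{(3)}\Psi'(X_t)$ and the points $z_t=\Psi(X_t)$ satisfy the hypothesis of Lemma 2. Also $\sum|c_t|\le n^C$ there. So $\mathrm E[|Y|\mathbf 1_{\mathcal E}]$ is negligible.

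Moreover, $\|Y\|_4\le\|S(v^{(3)})\|_4\le n^C$. Since the complement of $\mathcal E$ has negligible probability, $\|Y\|_1$ is negligible. So is $\|Y\|_2\le\|Y\|_1^{1/3}\|Y\|_4^{2/3}$.

Combining (10), (11), (13) and (21), we find, for some $C_0\ge1$ depending only on $Q$,
$$\sqrt{I_n/N}\le\sqrt{J+o(1)}+L^{C_0}\Big(\frac1{\delta\sqrt\tau}+N^{-1/4}+\delta^2+\frac1{\delta\sqrt N}\Big).$$
Take $\delta=L^{-C_0}$, and take $A>4C_0$ large enough for the earlier steps. Since $\min(\tau,N)\ge L^A$, the last term tends to zero. ∎

## Appendix D. Proof of Theorem 1 and of its corollary

Index the laws by $\lambda=\sqrt N\vartheta$. Let $\pi_\lambda$ be the density of the order statistics and $U_\lambda$ its score in $\lambda$. The Proposition holds along every sequence, so $\mathrm E_\lambda U_\lambda^2\le J+o(1)$ uniformly for bounded $\lambda$.

By Lemma 1, $\mathrm{Cov}_\lambda(U_\lambda,T_f)=\partial_\lambda\mathrm E_\lambda T_f\to\langle Kf,s'\rangle$. Since $J=\|s'\|^2$, we get
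$$\mathrm{Var}_\lambda(U_\lambda-T_f)\le\|s'-Kf\|^2+o(1),\qquad\mathrm E_\lambda T_f=\lambda\langle Kf,s'\rangle+o(1),$$
again uniformly. By density, $\|s'-Kf\|$ can be made arbitrarily small. It follows that $\mathrm E_\lambda U_\lambda^2\to J$, which is the first assertion.

Choose $f^{(j)}\in\mathcal F$ with $Kf^{(j)}\to s'$, and put $\Delta_n=T_{f^{(j(n))}}$. If $j(n)\to\infty$ slowly enough, then $\Delta_n\Rightarrow\mathcal N(0,J)$ under $\lambda=0$, and
$$\sup_{0\le\lambda\le H}\mathrm E_\lambda|U_\lambda-\Delta_n+\lambda J|\to0\qquad\text{for every }H. \tag{22}$$
Now
$$\partial_\lambda\big(\pi_\lambda e^{-\lambda\Delta_n+\lambda^2J/2}\big)=\pi_\lambda e^{-\lambda\Delta_n+\lambda^2J/2}\,(U_\lambda-\Delta_n+\lambda J).$$
Integrate from $0$ to $h_n=\sqrt N\vartheta_n$, take absolute values, and integrate over the set $\{|\Delta_n|\le M\}$. By (22), for every fixed $M$,
$$\mathrm E_0\Big[\Big|\frac{\pi_{h_n}}{\pi_0}e^{-h_n\Delta_n+h_n^2J/2}-1\Big|\,\mathbf 1\{|\Delta_n|\le M\}\Big]\to0 .$$
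Since $\Delta_n$ is tight under $\lambda=0$, this proves (3).

For the corollary we have $J=1$. By (3) and Le Cam's first and third lemmas, the laws are contiguous and $\Delta_n\Rightarrow\mathcal N(h,1)$ under the alternative. A permutation-invariant test is $\mathcal H$-measurable, so the Neyman–Pearson lemma gives (4). The test $\Delta_n>z_\alpha$ achieves equality. ∎

## Appendix E. Proof of Theorem 2

Under $\vartheta=0$, the density of $Z_t$ at $z>0$ is
$$pe^{-z}\,\mathrm E\big[e^{\xi_1}\mathbf 1\{\xi_1<z+\ell\}\big].$$
For large $n$, Chernoff's bound gives $\Pr\{\xi_1\ge\ell\}=\Pr\{\chi_m^2\ge mu^2\}\le e^{-mu^2/4}\le n^{-2}$. The density is therefore $pe^{-z}(\mathrm Ee^{\xi_1}+O(1/n))$.

Let $f\in\mathcal F$ vanish on $z\le0$. Under the alternatives considered, Lemma 1 implies
$$\frac1k\sum_tf(Z_t)\to\mu\int f e^{-z}dz\quad\text{in probability.}$$
If the integral is zero, it also implies $\sqrt Nk^{-1}\sum_tf(Z_t)=T_f+o(1)$.

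**Wilks' statistic.** Let $\hat k$ be the number of positive $Z_t$, and let $S_j$ be the mean of their $j$-th powers. Then $\hat k/k\to\mu$ in probability and $S_j=j!+O_P(N^{-1/2})$.

In the variable $Z$, the SE model has hazard rate proportional to $e^{\lambda z}$, with $\lambda\ge0$. Maximizing over the factor of proportionality gives
$$W=2\hat k\sup_{\lambda\ge0}\big(\mathcal L(\lambda)-\mathcal L(0)\big),\qquad\mathcal L(\lambda)=\lambda S_1-\ln\sum_{Z_t>0}\int_0^{Z_t}e^{\lambda z}dz .$$
The function $\mathcal L$ is concave, since the logarithm of a Laplace transform is convex. We have
$$\mathcal L'(0)=S_1-\frac{S_2}{2S_1}=\frac1{\hat k}\sum_tf_W(Z_t)+O_P(1/N),\qquad f_W(z)=\Big(2z-1-\frac{z^2}2\Big)\mathbf 1_{z>0},$$
and
$$-\mathcal L''(0)=\frac{S_3}{3S_1}-\frac{S_2^2}{4S_1^2}\to1 .$$
Since $\max_tZ_t=O_P(\ln n)$ and $N^{-1/4}\ln n\to0$, we get $\mathcal L''=-1+o_P(1)$ uniformly on $[0,N^{-1/4}]$. By concavity, the maximizer lies in this interval with probability tending to one. Hence
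$$\frac{\mu N}k\,W=(T_{f_W})_+^2+o_P(1).$$

Direct integration gives $Kf_W(y)=\mathrm Es(y+\xi)$, where $s(y)=(y-y^2/2)\mathbf 1_{y>0}$. For real $x$ and $x'$, the moments of the exponential law give
$$\langle s(\cdot+x),s'\rangle=e^{\min(x,0)}+x_+,\qquad\langle s(\cdot+x),s(\cdot+x')\rangle=e^{\min(x,x')}(2+|x-x'|).$$
Thus $\langle Kf_W,s'\rangle=\gamma$ and $\|Kf_W\|^2=\varsigma^2$. Since $N/k=\ell/\tau$, Lemma 1 gives the limit in (i).

The Cauchy–Schwarz inequality $\gamma^2\le\varsigma^2$ is strict, because $Kf_W$ is continuous while $s'$ jumps at zero. When $\xi=0$, we have $\gamma=1$ and $\varsigma^2=2$.

**The Hill ratio.** Here $\xi=0$ and $\mu=1$. Linearizing the two mean excesses gives
$$\sqrt N\ln\frac{\hat b(\kappa u)}{\hat b(u)}=T_{f_H}+o_P(1),\qquad f_H(z)=(z-1)\mathbf 1_{z>0}-e^\eta(z-\eta-1)\mathbf 1_{z>\eta}.$$
We find $Kf_H(y)=y_+-e^\eta(y-\eta)_+$. Therefore
$$\langle Kf_H,s'\rangle=\eta,\qquad\|Kf_H\|^2=2(e^\eta-1-\eta),$$
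and Lemma 1 gives (ii). ∎
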